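# Conditions for the Completeness of Unbounded Minimax in Cyclic and Infinite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This article is about search algorithms that solve two-player zero-sum games with perfect information. Cohen-Solal proved that every Unbounded Minimax-based algorithm is complete, provided that the game is finite, has no cycles, and has gains in {−1, 0, 1}.

We consider all finitely branching games with gains in [−1, 1], infinite play being a draw. There, a search can determine a value only if a finite part of the game certifies it. We extend the class of algorithms with backtracking and retrograde passes. Every algorithm of the extended class solves every finite game, cyclic or not, and every fair one finds every certifiable value in infinite games.

Best-first selection need not be fair, so we then determine which evaluations make it complete. When minimax values are kept exact, a depth bias gives completeness for all bounded heuristics if and only if it is unbounded both above and below. For ordinary Unbounded Best-First Minimax on win/loss trees, we give a necessary and sufficient condition on the evaluation.

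Finally, we construct one bias that makes every unmodified algorithm with nearly greedy selection and boundedly many expansions per iteration complete on graded win/loss games of bounded branching.

## 1 Introduction

Unbounded Best-First Minimax (UBFM) [1] repeatedly expands the leaf at the end of the best line of play. Descent [2] follows that line until the game ends. Both can use the completion technique, which records the states whose values are known and keeps the search out of them. Cohen-Solal [3] placed them in a class, the *Unbounded Minimax-based algorithms*, in which the choice of a child and the decision to go deeper are arbitrary. He proved that each member computes the value of every finite acyclic game with gains in {−1, 0, 1}, in a number of iterations at most twice the number of states.

The first two hypotheses are needed. If positions can repeat, an iteration can go round a cycle forever. If there are infinitely many states, the search can spend all its time on one branch and miss a win in two moves. Even in a finite game, the bound depends on the size of the whole game, however short the win is.

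We therefore allow cycles, infinitely many states, and gains in [−1, 1]. We assume that each state has finitely many children and that infinite play is a draw. We call an algorithm complete if it finds the value whenever a finite set of states certifies it. No correct algorithm that explores by expansions can do more. We prove four theorems.

1. After adding backtracking and retrograde passes to the class, every algorithm is complete on all finite games, and every *fair* algorithm is complete on all games (Theorem 10). The theorem of [3] is a special case.

2. Let leaves be evaluated by a bounded heuristic plus a function $g$ of the depth. A version of UBFM that keeps its minimax values exact is complete, for all games and all such heuristics, if and only if $g$ is unbounded above and below (Theorem 12). With $g(d)=(-1)^d\varepsilon d$, the search goes beyond the height of a certificate by at most an additive constant, which depends only on $\varepsilon$ and the bound on the heuristic.

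3. For ordinary UBFM on win/loss trees, we characterize the evaluation functions that give completeness under every tie-breaking (Theorem 14).

4. With transpositions, outdated values can make ordinary UBFM fail even when $g$ is unbounded in both directions. However, one explicit $g$ works for every *unmodified* algorithm of [3] that selects a child within a constant of the best and expands boundedly many states per iteration. This holds on graded win/loss games of bounded branching (Theorem 16).

Section 2 reviews earlier work. Section 3 defines games and completeness. Section 4 recalls the algorithms of [3], and Section 5 extends them. Section 6 states the results, whose proofs are in the Appendix.

## 2 Related Work

Best-first minimax is due to Korf and Chickering [1]. They observed that evaluations tend to swing toward the player who moved last, and that this discourages the search from following a single line. Theorems 12 and 14 can be read as saying how much swing a guarantee requires.

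Completion was introduced in [2]. Completeness of UBFM, Descent and their multiplayer versions was proved in [4], and that of the whole two-player class in [3], always for finite acyclic games. More recent articles study multiplayer [5] and stochastic [6] variants experimentally. We do not treat those settings, and we know of no completeness theorem for this class in cyclic or infinite games. Cycles also affect depth-first proof-number search, which is complete on finite acyclic graphs but not on cyclic ones [7].

Finite games with cycles are solved by retrograde analysis [8, 9]. In verification, fixed-point algorithms solve such graphs while generating them [10, 11]. Pessimistic and optimistic bounds appear in B* [12] and in score-bounded Monte Carlo Tree Search [13]. Trying every move infinitely often is the usual route to convergence of Monte Carlo Tree Search [14]. Theorem 10 combines these known ideas while keeping the freedom of selection of [3].

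The other theorems assume no fairness, and their closest relatives concern one player. A* is complete on locally finite graphs when costs grow without bound along infinite paths [15]. Greedy best-first search never expands a state whose heuristic exceeds the *high-water mark* of a solution path [16, 17]. Lemmas 11 and 13 are two-player forms of this last fact. Testing whether the value exceeds the current lower bound, as in Section 5.2, is the principle of DUAL*; see [18].

## 3 Perfect Two-Player Games and Completeness

### 3.1 Perfect Two-Player Games

**Definition 1.** A *game* is a tuple $G=(\mathcal S,\mathcal A,\mathrm j,\mathrm f_b)$ where

- $\mathcal S$ is a set of states, possibly infinite;
- $\mathcal A(s)\subseteq\mathcal S$ is the finite set of children of $s$, and $s$ is *terminal* if this set is empty;
- $\mathrm j(s)\in\{\text{Max},\text{Min}\}$ is the player to move;
- $\mathrm f_b(s)\in[-1,1]$ is the gain of Max at a terminal state $s$.

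An infinite play has gain 0. The *value* $M(s)$ is the supremum of the gains that Max can guarantee from $s$.

The search starts from a non-terminal root $s_0$, from which all states are assumed reachable. A game is *win/loss* if its terminal gains are $\pm1$. It is *graded* if all paths from $s_0$ to a state $s$ have the same length $d(s)$, the depth of $s$. Putting the move number in the state makes any game graded.

We use the following classical result [8, 9]. It is usually stated with real gains and gain 0 for infinite play, but only the order of the gains matters. A strategy is *positional* if it depends only on the current state.

**Fact 2.** Consider a game with finitely many non-terminal states and gains in $[-\infty,+\infty]$, all infinite plays having the same gain. Every state has a value, which both players can guarantee. The value of a non-terminal state is the best value of a child for the player to move. Each player has a positional strategy that is optimal from every state.

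### 3.2 Certificates and Completeness

Let $X$ be a finite set of non-terminal states. The game $G_X^-$ is obtained by making every non-terminal state outside $X$ terminal with gain $-1$. The game $G_X^+$ is defined likewise with gain $+1$. Let $L_X$ and $U_X$ be their values. Since all gains lie in $[-1,1]$, optimal strategies of Max in $G_X^-$ and of Min in $G_X^+$ keep their guarantees in $G$. Hence

$$L_X\le M\le U_X .$$

**Definition 3.** A *certificate* is a finite set $Y$ of non-terminal states with $L_Y(s_0)=U_Y(s_0)$. It necessarily contains $s_0$. Its *height* is the greatest length of a path in $Y$ that starts at $s_0$ and repeats no state.

Every finite game has a certificate. By König's lemma, so does every game in which Max can force the gain $1$ or Min can force $-1$.

*Expanding* a state reveals its children, with their players, whether they are terminal, and their gains or evaluations.

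**Proposition 4.** Consider a deterministic algorithm that learns about the game only by expansions and never announces a wrong value. If it announces the value of $s_0$ after expanding the finite set $X$, then $X$ is a certificate.

This justifies the next definition, which agrees with that of [3] on the games considered there.

**Definition 5.** An algorithm is *complete* on a family of games if, in each game of the family that has a certificate, it stops in finite time with the value $M(s_0)$.

### 3.3 Other Notations

During a search, $X$ denotes the set of expanded states. The root and the children of states of $X$ are *generated*. A *leaf* is a generated non-terminal state outside $X$. The counter $n(s,s')$ records how often $s'$ has been selected at $s$.

A generated state has a resolution value $r$, a completion value $c$ and a heuristic value $v$. It is *resolved* if $r=1$. A terminal state is resolved, with $c=\mathrm f_b$. A leaf $s$ has $r=c=0$ and $v=f(s)$, where $f$ is a real evaluation function.

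A *backup* of $s\in X$ does two things.

- It copies $v$ from the child whose pair $(c,v)$ is lexicographically best for $\mathrm j(s)$.
- If all children are resolved, or if a resolved child has the best possible gain for $\mathrm j(s)$ ($1$ for Max, $-1$ for Min), it sets $r(s)=1$ and sets $c(s)$ to the best $c$ of a resolved child.

For gains in $\{-1,0,1\}$, this is the backup of [3].

## 4 State-of-the-Art Algorithms

### 4.1 Unbounded Minimax-Based Algorithms

An Unbounded Minimax-based (UMB) algorithm [3, Algorithm 4] is given by two methods, `continue` and `priority_child`. Iterations are repeated until $s_0$ is resolved. Each one starts at $s_0$ and treats a state $s$ as follows.

1. If $s$ is a leaf, expand it. In all cases, back up $s$.
2. Return if $s$ is resolved, or if it has just been expanded and `continue` is false.
3. Otherwise, select an unresolved child with `priority_child`, treat it recursively, and back up $s$ again.

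UBFM and Descent select an unresolved child of best $v$. The method `continue` is always false for UBFM and always true for Descent. (The separate pseudocode for UBFM in [3] omits the backup before a selection. We use the version above. The two agree on trees.)

In an acyclic win/loss game, it is convenient to merge the three values. Put $w(s)=v(s)$ if $s$ is unresolved, and $w(s)=\pm\infty$ if it is resolved with $c(s)=\pm1$. A backup then sets $w(s)$ to the maximum or minimum of $w$ over the children.

### 4.2 Obstacles to Completeness

There are three obstacles outside finite acyclic games.

- **Cycles.** If $\mathcal A(s_0)=\{s_0\}$, the value is 0, but step 3 recurses forever.
- **Draws.** Let Max choose at $s_0$ between a terminal draw and a state $m$, where Min chooses between a terminal draw and an infinite path. Then $\{s_0,m\}$ is a certificate, but no backup ever resolves $m$ or $s_0$.
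- **Starvation.** A winning move is never examined by UBFM if an infinite branch always looks better.

## 5 Extended Unbounded Minimax-Based Algorithms

### 5.1 The Extended Class

We make two additions. First, an iteration marks the states it visits, and backtracks when it has made no progress and has nowhere to go. Second, an iteration may be followed by a *pass*. A pass computes $L_X$ and $U_X$ by retrograde analysis, and resolves each $s\in X$ with $L_X(s)=U_X(s)$, setting $c(s)=L_X(s)$.

```
Visit(s):                          // called only if r(s) = 0
    mark s
    p ← (s ∉ X)
    if p then expand s
    back up s
    if r(s) = 1 or (p and not continue(s)) then return true
    repeat
        A ← unmarked unresolved children of s
        if A = ∅ then leave the loop
        s' ← priority_child(s, A)
        n(s,s') ← n(s,s') + 1
        if Visit(s') then p ← true
    until p
    back up s
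    return (p or r(s) = 1)
```

An iteration of an *extended UMB algorithm* erases the marks and calls `Visit` on $s_0$. A pass is compulsory if this call returns false, and optional otherwise. The two methods and the decision to make a pass may depend on the whole history.

**Definition 6.** A run is *fair* if each iteration ends and, when there are infinitely many iterations:

- infinitely many of them are followed by a pass;
- if infinitely many selections are made at $s$, and $s'\in A$ in all but finitely many of them, then $s'$ is selected infinitely often.

An algorithm is fair if all its runs are.

Any algorithm, including Descent, can be made fair as follows. Allow at most $t$ expansions in iteration $t$, and make a pass when $t$ is a power of 2. When $k$ is a perfect square, let the $k$-th selection at $s$ be a child in $A$ of least $n(s,\cdot)$. Indeed, suppose that a child stayed in $A$ with its counter stuck at $N$. Each later forced selection would increase a counter of value at most $N$, which can happen only finitely often.

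### 5.2 Exact UBFM

We now define a purely best-first algorithm, which uses no counters. It takes a heuristic $h:\mathcal S\to\mathbb R$ and a *bias* $g:\mathbb N\to\mathbb R$. Let $d_X(s)$ be the length of a shortest path from $s_0$ to $s$ whose states, except possibly the last, lie in $X$. A leaf is evaluated by

$$f_X(s)=h(s)+g(d_X(s)).$$

Let $\ell=L_X(s_0)$. The *test game* $T_X$ is played on the generated states. A leaf $s$ ends the play with gain $f_X(s)$. A terminal state or an infinite play has gain $+\infty$ if its gain in $G$ exceeds $\ell$, and $-\infty$ otherwise. A *principal line* is the play from $s_0$ of two optimal positional strategies of $T_X$, as in Fact 2.

While $s_0$ is unresolved, *exact UBFM* expands the leaf that ends a principal line, then makes a pass. Lemma 11 shows that this leaf exists and that the line repeats no state and contains no resolved state. So exact UBFM is an extended UMB algorithm. Each of its iterations works on the whole table rather than on one line.

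On a win/loss tree, $\ell=-1$ until the root is resolved, and the values of $T_X$ are the values $w$. There, exact UBFM is ordinary UBFM with $f(s)=h(s)+g(d(s))$.

## 6 Completeness of Unbounded Minimax-Based Algorithms

### 6.1 Arbitrary Selection

We start by comparing two games that share a region.

**Lemma 7.** Let $\Gamma$ and $\Gamma'$ be games with finitely many non-terminal states. Let $R$ be a set of states that are non-terminal in both, with the same players and children. If $M_\Gamma(e)\le M_{\Gamma'}(e)$ for every child $e\notin R$ of a state of $R$, then $M_\Gamma\le M_{\Gamma'}$ on $R$.

Taking $R=X$ shows that $L_X$ can only increase, and $U_X$ only decrease, as $X$ grows. It follows that resolved states carry correct values.

**Proposition 8.** At any time in a run of an extended UMB algorithm, $r(s)=1$ implies $c(s)=L_X(s)=U_X(s)=M(s)$.

Once $s_0$ is resolved, retrograde analysis of $G_X^-$ and $G_X^+$ thus also gives optimal strategies for Max and Min. Next, every iteration makes progress.

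**Lemma 9.** An iteration that expands finitely many states ends. Together with its pass, it then expands a new state or resolves a new non-terminal state. In an acyclic game, no pass is compulsory, and without passes the algorithm is the UMB algorithm with the same two methods.

We obtain the extension of the theorem of [3].

**Theorem 10.** Consider any extended UMB algorithm.

(a) In a game with $N<\infty$ non-terminal states, with or without cycles, it stops with $c(s_0)=M(s_0)$ after at most $2N$ iterations. If every iteration is followed by a pass, $N$ iterations suffice.

(b) In any game, a fair run stops if and only if there is a certificate, and then $c(s_0)=M(s_0)$. In particular, every fair algorithm is complete on all games.

### 6.2 Best-First Selection with Exact Values

A certificate confines the value of the test game, although the algorithm does not know the certificate.

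**Lemma 11.** Suppose $\ell=L_X(s_0)<U_X(s_0)$, and let $V$ be the value of $s_0$ in $T_X$.

(a) Every principal line repeats no state, contains only states with $L_X<U_X$, and ends at a leaf $s$ with $f_X(s)=V$.

(b) Suppose $|h|\le H$ and there is a certificate of height $\rho$. Let $K=\max_{d\le\rho}|g(d)|$. If $\ell<M(s_0)$, then $V\ge-K-H$. If $\ell=M(s_0)$, then $V\le K+H$.

A depth with a very low bias thus stops the search while the lower bound is too small. A depth with a very high bias stops it afterwards. Both kinds of depth are needed.

**Theorem 12.** Fix $H>0$ and a bias $g$. The following are equivalent.

1. For every heuristic with $|h|\le H$, exact UBFM is complete on all games.
2. The bias $g$ is unbounded above and unbounded below.

Moreover, suppose $|h|\le H$ and $g(d)=(-1)^d\varepsilon d$ with $\varepsilon>0$. If there is a certificate of height $\rho$, then every expanded state is within distance $\rho+2H/\varepsilon+2$ of $s_0$.

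With at most $b\ge2$ children per state, the last statement gives at most $2b^{\rho+2H/\varepsilon+2}$ iterations, whatever the size of the game. The factor $b^\rho$ is unavoidable for deterministic algorithms (Appendix A.3).

### 6.3 The Unmodified Algorithms

We finally return to the algorithms of Section 4, which have no marks or passes and update only one line per iteration. The following bound holds even for outdated values.

**Lemma 13.** Consider a UMB algorithm in an acyclic win/loss game, and a finite set $Y$ of non-terminal states. Let $\lambda(s)$ be the minimum of $f$ over the states of $Y$ reachable from $s$ in zero or more moves, with $\min\emptyset=+\infty$. At all times, every generated state with $L_Y(s)=1$ satisfies $w(s)\ge\lambda(s)$.

On trees, this leads to an exact criterion. Let $T$ be a finitely branching rooted tree in which every state has a child, equipped with players $\mathrm j$ and an evaluation $f$. A *truncation* of $T$ is a game obtained by making some non-root states terminal with gains $\pm1$ and deleting their descendants.

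**Theorem 14.** UBFM is complete on the truncations of $T$, however ties are broken, if and only if the following holds.

> $(*)$ Let $z_1\ne z_2$ be children of a state $z$, let $\pi$ be an infinite path starting at $z_1$, and let $y$ belong to the subtree rooted at $z_2$. Then some $x\in\pi$ has $f(x)<f(y)$ if $\mathrm j(z)=\text{Max}$, and $f(x)>f(y)$ if $\mathrm j(z)=\text{Min}$.

For example, $(*)$ holds if $f$ is unbounded above and below along every infinite path. With transpositions, that is no longer enough.

**Proposition 15.** There is a graded win/loss game, with at most two children per state, in which Max wins in two moves and UBFM never stops, however ties are broken. Its evaluation is $f(s)=h(s)+g(d(s))$, with $h$ bounded and $g$ unbounded above and below.

In this example, each outdated value carries one iteration across a badly evaluated depth. We bound how often this can happen, and then make the badly evaluated zones too thick to cross. Choose any integer $d_0\ge2$ and put

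$$d_{k+1}=d_k+d_k^{\,d_k+2},\qquad g^*(d)=\begin{cases}0&\text{if } d<d_0,\\ (-1)^k d_k^2&\text{if } d_k\le d<d_{k+1}.\end{cases}$$

A UMB algorithm is *$\Delta$-greedy* if the value $v$ of each selected child is within $\Delta$ of that of the best unresolved child. It is *$q$-bounded* if each iteration expands at most $q$ states. UBFM is 0-greedy and 1-bounded. Descent limited to $q$ expansions per iteration is 0-greedy and $q$-bounded.

**Theorem 16.** Let $h$ be bounded and let $f(s)=h(s)+g^*(d(s))$. For all finite $\Delta$ and $q$, every $\Delta$-greedy, $q$-bounded UMB algorithm is complete on graded win/loss games with a bounded number of children per state.

The same bias serves for all these games, heuristics and algorithms. It leaves the evaluation unchanged at depths below the chosen $d_0$. Terminal draws can be handled by two searches (Appendix A.5).

## 7 Conclusion

The completeness theorem of [3] extends to cyclic games and real gains once backtracking and retrograde passes are allowed. In infinite finitely branching games, fair algorithms of the extended class find exactly the values that can be certified. Best-first selection can do without fairness if the evaluation oscillates enough. We determined the exact requirement for depth biases with exact values, and for ordinary UBFM on win/loss trees.

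Theorem 16 is qualitative. The depths $d_k$ grow like a tower of exponentials, and we do not know how thin the zones can be made. We have run no experiments, so the effect of a small bias on playing strength also remains to be measured.

## References

[1] R. E. Korf and D. M. Chickering. Best-first minimax search. *Artificial Intelligence* 84, 1996.

[2] Q. Cohen-Solal. Learning to play two-player perfect-information games without knowledge. arXiv:2008.01188, 2020.

[3] Q. Cohen-Solal. Completeness of Unbounded Best-First Minimax and Descent Minimax. arXiv:2603.24572, 2026.

[4] Q. Cohen-Solal. Completeness of unbounded best-first game algorithms. arXiv:2109.09468, 2021.

[5] Q. Cohen-Solal. Study and improvement of search algorithms in multi-player perfect-information games. arXiv:2604.17378, 2026.

[6] Q. Cohen-Solal and T. Cazenave. Study and improvement of search algorithms in stochastic perfect-information games. arXiv:2611.24486, 2026.

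[7] A. Kishimoto and M. Müller. About the completeness of depth-first proof-number search. *Computers and Games*, 2008.

[8] A. Washburn. Deterministic graphical games. *Journal of Mathematical Analysis and Applications* 153, 1990.

[9] D. Andersson, K. A. Hansen, P. B. Miltersen and T. B. Sørensen. Deterministic graphical games revisited. *Journal of Logic and Computation* 22, 2012.

[10] X. Liu and S. A. Smolka. Simple linear-time algorithms for minimal fixed points. *ICALP*, 1998.

[11] A. E. Dalsgaard et al. A distributed fixed-point algorithm for extended dependency graphs. *Fundamenta Informaticae*, 2018.

[12] H. Berliner. The B* tree search algorithm: a best-first proof procedure. *Artificial Intelligence* 12, 1979.

[13] T. Cazenave and A. Saffidine. Score bounded Monte-Carlo tree search. *Computers and Games*, 2010.

[14] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

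[15] J. Pearl. *Heuristics*. Addison-Wesley, 1984.

[16] C. Wilt and W. Ruml. Speedy versus greedy search. *SoCS*, 2014.

[17] M. Heusner, T. Keller and M. Helmert. Understanding the search behaviour of greedy best-first search. *SoCS*, 2017.

[18] A. Plaat, J. Schaeffer, W. Pijls and A. de Bruin. Best-first fixed-depth minimax algorithms. *Artificial Intelligence* 87, 1996.

## Appendix

### A.1 Certificates and Correctness

**Proof of Proposition 4.** Replace the children of every non-terminal state outside $X$ by one new terminal state of gain $-1$. The algorithm sees the same information and gives the same answer. The new game has value $L_X(s_0)$, so this is the answer. With gain $+1$, the same argument shows that the answer is $U_X(s_0)$. ∎

**Proof of Lemma 7.** Let $s\in R$, and let $\sigma$ be optimal for Max in $\Gamma$. Starting from $s$ in $\Gamma'$, let Max follow $\sigma$ until the play first leaves $R$, and play optimally for $\Gamma'$ afterwards.

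A play that never leaves $R$ is an infinite play of $\Gamma$ consistent with $\sigma$. Its gain, 0, is therefore at least $M_\Gamma(s)$.

Suppose the play first leaves $R$ at $e$. Then $M_\Gamma(e)\ge M_\Gamma(s)$, since in $\Gamma$ Min could reach $e$ against $\sigma$ and then play optimally. The gain is at least $M_{\Gamma'}(e)\ge M_\Gamma(e)\ge M_\Gamma(s)$.

Hence $M_{\Gamma'}(s)\ge M_\Gamma(s)$. ∎

**Proof of Proposition 8.** We use induction over the operations of the run. The claim holds for terminal states. Expansions preserve it, because $L_X$ and $U_X$ can only move toward $M$. Passes preserve it by definition.

Suppose a backup resolves a Max state $s\in X$. By Fact 2, $L_X(s)$ and $U_X(s)$ are the maxima of $L_X$ and $U_X$ over the children. If a resolved child has $c=1$, both maxima equal 1. If all children are resolved, both equal the largest $c$ of a child. In either case they equal $c(s)$, and $M(s)$ lies between them. Min states are symmetric. ∎

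### A.2 Arbitrary Selection

**Proof of Lemma 9.** An iteration visits each state at most once, and every visited state is or becomes expanded. So the iteration ends if it makes finitely many expansions.

A call returns true exactly when an expansion or a resolution occurs during it. Suppose the call on $s_0$ returns false, and let $R\subseteq X$ be the set of marked states. Every call left its loop with $A=\emptyset$, so every child outside $R$ of a state of $R$ is resolved. Such a child has $U_X=L_X$ by Proposition 8. Lemma 7, with $\Gamma=G_X^+$ and $\Gamma'=G_X^-$, gives $U_X(s_0)\le L_X(s_0)$. The compulsory pass therefore resolves $s_0$.

Now let the game be acyclic. Until some call returns, the marked states form the current line, and none of them is a child of its last state $s$. So $A$ is the set of all unresolved children of $s$. This set is nonempty if the backup left $s$ unresolved. Hence the first call to return does so before its loop, with the result true. Every call above it then backs up its state and returns true. This is the iteration of Section 4.1. ∎

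**Proof of Theorem 10.** By Proposition 8, a run that stops gives the right value, and its final set $X$ is a certificate.

(a) Each non-terminal state is expanded at most once and resolved at most once. Lemma 9 gives the bound $2N$.

Suppose every iteration is followed by a pass. The first iteration expands $s_0$. If a later one expanded nothing, then by Proposition 8 it and its pass could resolve only states with $L_X=U_X$. The previous pass has already resolved these, which contradicts Lemma 9. So every iteration expands a state, and there are at most $N$ iterations.

(b) Let $Y$ be a certificate, and suppose that a fair run never resolves $s_0$. It then has infinitely many iterations. Let $P$ be the set of states reachable from $s_0$ by a path of non-terminal states that are never resolved, the endpoint included.

We claim that every state of $P$ is visited infinitely often. This holds for $s_0$. Suppose it holds for $s\in P$, and that a child $s'\in P$ is visited only finitely often. In every sufficiently late iteration, $s$ is already expanded, and $s'$ remains unmarked and unresolved. So each late visit of $s$ makes a selection, and $s'\in A$ in every such selection. By fairness, $s'$ is selected infinitely often, a contradiction. The claim follows by induction along paths.

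The set $R=P\cap Y$ is finite and contains $s_0$. From some time on, $R\subseteq X$ and all children of states of $R$ that lie outside $P$ are resolved. Let $e\notin R$ be a child of a state of $R$. There are two cases.

- If $e\notin P$, then $L_X(e)=M(e)=U_X(e)$.
- If $e\in P\setminus Y$, then $L_Y(e)=-1$ and $U_Y(e)=1$.

In both cases $L_Y(e)\le L_X(e)$ and $U_X(e)\le U_Y(e)$. Two applications of Lemma 7 give

$$L_Y(s_0)\le L_X(s_0)\le U_X(s_0)\le U_Y(s_0)=L_Y(s_0).$$

The next pass resolves $s_0$, a contradiction. ∎

### A.3 Exact UBFM

**Proof of Lemma 11.** (a) If $V=+\infty$, Max can force a play that avoids the leaves and has gain above $\ell$ in $G$. Only finitely many gains are possible on the generated states, so $L_X(s_0)>\ell$, which is false. If $V=-\infty$, Min can force a play that avoids the leaves and has gain at most $\ell$. Then $U_X(s_0)\le\ell$, which is also false.

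So $V$ is finite. A principal line has gain $V$, and hence ends at a leaf with $f_X=V$. It repeats no state, since positional strategies would then cycle forever. The strategies are optimal from every state, so each state on the line has value $V$ in $T_X$.

Suppose a state on the line has $L_X=U_X=a$. If $a>\ell\ge-1$, the optimal strategy of Max in $G_X^-$ avoids the leaves and earns $+\infty$ in $T_X$. If $a\le\ell<1$, the optimal strategy of Min in $G_X^+$ avoids the leaves and earns $-\infty$. Both contradict the finiteness of $V$.

(b) Let $Y$ be the certificate. Suppose $\ell<M(s_0)$, and let $\sigma$ be optimal for Max in $G_Y^-$. It guarantees $M(s_0)>-1$, so every non-terminal state of $G$ on a play from $s_0$ consistent with $\sigma$ lies in $Y$.

Let Max use $\sigma$ in $T_X$. A play that meets no leaf has gain at least $M(s_0)>\ell$ in $G$, and hence gain $+\infty$. A play that ends at a leaf $y$ lies in $Y$, and its earlier states lie in $X$. Removing its cycles shows that $d_X(y)\le\rho$, so $f_X(y)\ge-K-H$. Thus $V\ge-K-H$.

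If $\ell=M(s_0)$, then $M(s_0)<U_X(s_0)\le1$. The optimal strategy of Min in $G_Y^+$ therefore keeps all non-terminal states of the play in $Y$, and holds the gain to at most $\ell$. In $T_X$, it yields either $-\infty$ or a leaf $y$ with $d_X(y)\le\rho$. Thus $V\le K+H$. ∎

**Proof of Theorem 12.** Assume (2). Take a certificate of height $\rho$, and let $K$ be as in Lemma 11. Let $D_1$ be the least depth with $g(D_1)<-K-2H$. Let $D_2$ be the least depth above $D_1$ with $g(D_2)>K+2H$.

Since $\ell$ never decreases, the run has a first phase with $\ell<M(s_0)$ and a second with $\ell=M(s_0)$. Either may be empty. Note also that $d_X(s)$ never increases.

We show by induction that every state expanded in the first phase has $d_X<D_1$ when it is expanded. If this holds so far, every leaf has $d_X\le D_1$. A leaf with $d_X=D_1$ satisfies

$$f_X\le H+g(D_1)<-K-H\le V,$$

so by Lemma 11(a) it is not the one expanded. In the second phase, a leaf with $d_X=D_2$ satisfies $f_X>K+H\ge V$. The same induction shows that every expanded state has $d_X<D_2$.

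Only finitely many states lie within distance $D_2-1$ of $s_0$, and each iteration expands one of them. So the run stops, and its answer is correct by Proposition 8.

For $g(d)=(-1)^d\varepsilon d$ we have $K=\varepsilon\rho$. Then $D_1$ is the least odd integer above $\rho+2H/\varepsilon$, and $D_2=D_1+1$. This gives the stated distance.

Conversely, suppose that $g$ is bounded below. Let $m=\inf_{d\ge1}g(d)$, and choose $d\ge1$ with $g(d)<m+2H$. Let Max move everywhere, and attach two disjoint paths to the root. The first is infinite, with $h=H$. On the second, $h=-H$, and the state $y$ of depth $d$ has a single child, which is terminal with gain 1.

This game has a certificate. However, the leaf of the first path always has evaluation at least $m+H>g(d)-H=f_X(y)$. So $y$ is never expanded and the root is never resolved. If $g$ is bounded above, exchange the players and the signs. ∎

**The factor $b^\rho$.** Take a $b$-ary tree in which Max moves everywhere and all states of depth $\rho+1$ are terminal with gain $-1$. Its only certificate is the set of all non-terminal states. A complete algorithm of the kind considered in Proposition 4 must expand them all, and the last one has depth $\rho$. Change the gain of one child of that state to 1. The new game has a certificate of $\rho+1$ states and height $\rho$, and the algorithm still makes at least $b^\rho$ expansions.

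### A.4 The Unmodified Algorithms

In an acyclic win/loss game, $L_Y$ and $U_Y$ take only the values $\pm1$. A certificate $Y$ therefore satisfies $L_Y(s_0)=1$ or $U_Y(s_0)=-1$. The two cases are exchanged by swapping the players and the signs.

**Proof of Lemma 13.** A state with $L_Y(s)=1$ is either a terminal win, with $w(s)=+\infty$, or a state of $Y$, with initial value $f(s)\ge\lambda(s)$. It remains to check backups of such states.

Every child $s'$ has $\lambda(s')\ge\lambda(s)$. If Max moves at $s$, some child has $L_Y=1$. If Min moves, all children do. By induction over the updates, these children have $w\ge\lambda(s)$. So the backup gives $w(s)\ge\lambda(s)$. ∎

**Proof of Theorem 14.** In a tree, an iteration changes only the states of its line, and backs them up from the bottom. So between iterations, every expanded state has the best $w$ of its children. Each iteration of UBFM therefore reaches and expands a leaf $x$, and just before the expansion every state of the line has $w=f(x)$.

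*Sufficiency.* Suppose that a run does not stop on a truncation with a certificate $Y$. By symmetry, let $L_Y(s_0)=1$. Infinitely many states are expanded, so König's lemma gives an infinite path of expanded states from the root.

As $Y$ is finite, this path has a first state $z_1$ with $L_Y(z_1)=-1$. Its parent $z$ has $L_Y(z)=1$. So Max moves at $z$, and $z$ has another child $z_2$ with $L_Y(z_2)=1$. Let $\pi$ be the part of the path that starts at $z_1$.

Just before any $x\in\pi$ is expanded, Lemma 13 gives

$$f(x)=w(z)\ge w(z_2)\ge\lambda(z_2).$$

So $\lambda(z_2)$ is finite, and equals $f(y)$ for some $y$ in the subtree rooted at $z_2$. We have $f(x)\ge f(y)$ for all $x\in\pi$, and $(*)$ fails.

*Necessity.* Suppose $(*)$ fails. By symmetry, let Max move at $z$, with $f(x)\ge f(y)$ for all $x\in\pi$. Keep as non-terminal states the path from the root to $y$ and the path $\pi$. Make the children of $y$ terminal with gain 1. Make every other unkept child of a kept state terminal, and losing for the player who moves to it.

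The path from the root to $y$ is a certificate. While $y$ is unexpanded, no kept state can be resolved: each expanded one has an unresolved kept child, and its terminal children lose for the player to move.

To expand $y$, an iteration must select $z_2$ at $z$ while $w(z_2)=f(y)$. At that time $w(z_1)=f(x)\ge f(y)$, where $x$ is the current leaf of $\pi$. If ties favor $z_1$, this selection never happens, and the run does not stop. ∎

**Proof of Proposition 15.** Max moves everywhere. The root has children $y$ and $a_1$, and the only child of $y$ is terminal with gain 1. For $k\ge1$, put

$$\mathcal A(a_k)=\{p_k,q_k\},\quad \mathcal A(p_k)=\mathcal A(q_k)=\{z_k\},\quad \mathcal A(z_k)=\{u_k\},\quad \mathcal A(u_k)=\{a_{k+1}\}.$$

Let $f(s_0)=f(y)=0$, and

$$f(a_k)=k+1,\qquad f(p_k)=f(q_k)=2,\qquad f(z_k)=1,\qquad f(u_k)=-k.$$

This has the required form, with $h(y)=-2$ and $h=0$ elsewhere.

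After the root is expanded, the run proceeds in blocks of five iterations. Up to exchanging $p_k$ and $q_k$ at ties, block $k$ is as follows.

| State expanded | $w(p_k)$ afterwards | $w(q_k)$ afterwards | $w(a_k)$ afterwards |
|---|---|---|---|
| $a_k$ | 2 | 2 | 2 |
| $p_k$ | 1 | 2 | 2 |
| $q_k$ | 1 | 1 | 1 |
| $z_k$, through $p_k$ | $-k$ | 1 (outdated) | 1 |
| $u_k$, through $q_k$ | $-k$ | $k+2$ | $k+2$ |

During block $k$, each $p_i$ with $i<k$ keeps the value $-i$. After each iteration, $q_i$ and $a_i$ carry the value $w(a_k)\ge1$. The next line therefore again goes through $a_1,q_1,\dots,a_k$, and the pattern continues by induction. As $w(a_1)\ge1>w(y)$ at the start of each of these iterations, $y$ is never selected. ∎

**Proof of Theorem 16.** Let $|h|\le H$, let every state have at most $b\ge2$ children, and let $Y$ be a certificate. We treat the case $L_Y(s_0)=1$. The other case is symmetric, with even $k$ in place of odd $k$.

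Put $\lambda=\min_Y f$. By Lemma 13, $w(s_0)\ge\lambda$ at all times. Choose an odd $k$ so large that $D=d_k$ satisfies

$$D\ge b,\qquad D>2q,\qquad H-D^2<\lambda-D\Delta .$$

Put $D'=d_{k+1}$, and $\theta_i=\lambda-i\Delta$ for $0\le i\le D$.

We show that no state of depth $D'-1$ is ever expanded. Suppose otherwise, and consider the period before the first such expansion.

*Step 1: deep states have low values unless they are won.* During this period, all generated states have depth below $D'$. Each one of depth at least $D$ satisfies

$$w=+\infty\quad\text{or}\quad w\le H-D^2<\theta_D .$$

This is true initially by the choice of $g^*$. It is preserved because a backup copies the value $w$ of a child.

*Step 2: thresholds are crossed a bounded number of times.* Fix a real $\theta\ge\theta_D$. A *$\theta$-switch* of $s$ is a backup of $s$, during the period, that changes the truth value of "$w(s)\ge\theta$". Resolved states are never updated, so by Step 1 a state of depth $D$ has at most one switch.

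After a backup of $s$, this truth value is the disjunction or conjunction of those of its children. So a backup other than the first can be a switch only if some child has switched since the previous backup of $s$. These time intervals are disjoint. Hence the number of switches of $s$ is at most one plus the total number for its children.

By induction, a state of depth $i\le D$ has at most $1+b+\dots+b^{D-i}\le2b^{D-i}$ switches. There are at most $b^i$ such states. In particular, the states of depth $i$ have at most $2b^D$ $\theta_i$-switches in total.

*Step 3: reaching depth $D$ costs a switch.* Suppose an iteration follows a line $s_0,s_1,\dots,s_D$ during the period. Let $\alpha_i$ be the value $w(s_i)$ when the iteration arrives at $s_i$, before its backup.

We have $\alpha_0\ge\theta_0$. Since $s_D$ is unresolved when selected, Step 1 gives $\alpha_D<\theta_D$. So some $i<D$ has $\alpha_i\ge\theta_i$ and $\alpha_{i+1}<\theta_{i+1}$.

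The backup that precedes the selection at $s_i$ leaves $s_i$ unresolved, so it sets $w(s_i)$ to the value of the best unresolved child. As the algorithm is $\Delta$-greedy, this value is at most

$$\alpha_{i+1}+\Delta<\theta_{i+1}+\Delta=\theta_i .$$

This backup is therefore a $\theta_i$-switch at depth $i$.

*Step 4: the zone is too thick to cross.* By Steps 2 and 3, at most $2Db^D$ iterations reach depth $D$ during the period. This count includes the iteration that ends the period. Together, these iterations expand at most

$$2qDb^D<D^{D+2}=D'-D$$

states. But they must expand at least one state at each of the $D'-D$ depths $D,\dots,D'-1$. This is a contradiction.

Thus only finitely many states are ever expanded. By Lemma 9 the run stops, and by Proposition 8 it gives $c(s_0)=M(s_0)$. ∎

### A.5 Remark on Draws

Consider a graded game of bounded branching with gains in $\{-1,0,1\}$ and a certificate $Y$. Let $\varphi_-$ and $\varphi_+$ be the maps that fix $\pm1$ and send 0 to $-1$ and to $+1$, respectively. They are nondecreasing, so they commute with maximum and minimum.

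The games $G_Y^\pm$ have no infinite play. By backward induction, $Y$ is therefore also a certificate in each of the two win/loss games obtained by applying $\varphi_\pm$ to the terminal gains, and their values are $\varphi_\pm(M(s_0))$. Theorem 16 applies to both games, and the two answers determine $M(s_0)$.
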